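# On the Exactness of the Fenchel-Lagrange Dual Under Translations of the Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka and Boţ proved that the Fenchel-Lagrange dual of a programming problem is never better than its Lagrange dual or its Fenchel dual, and that all three are exact for convex data under a constraint qualification. We determine when convexity of the constraints can be replaced by exactness of the two classical duals for all translates of the objective. The objective is a finite coercive convex function on $\mathbb R^n$, and the constraints are arbitrary inequalities with a Slater point.

The objectives that allow this replacement are characterized. A power of a norm allows it exactly when the norm is smooth. Every coercive convex polynomial in at most two variables allows it, whereas an explicit one in three variables does not.

We also let the right hand side vary. For objectives with a unique minimizer and one coercive $C^3$ constraint, we characterize when both classical duals can be exact for all strictly feasible perturbations while the Fenchel-Lagrange dual has a gap. A constraint of degree four then always suffices.

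## 1 The perturbed problem and its three duals

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $g=(g_1,\dots,g_k)^T:\mathbb R^n\to\mathbb R^k$ be arbitrary. For $p\in\mathbb R^n$ and $q\in\mathbb R^k$ we study the problem

$$(P_{p,q})\qquad v(p,q)=\inf_{x\in G_q}f(x+p),\qquad G_q=\{x\in\mathbb R^n: g(x)\leqq q\}.$$

These are the perturbed problems from which Wanka and Boţ [9] derive their third dual, with ground set $X=\mathbb R^n$. Each $(P_{p,q})$ has its own Lagrange, Fenchel and Fenchel-Lagrange dual. Their values are

$$v_1(p,q)=\sup_{q^*\geqq0}\ \inf_x\,[f(x+p)+q^{*T}(g(x)-q)],$$

$$v_2(p,q)=\sup_{p^*}\Big\{p^{*T}p-f^*(p^*)+\inf_{x\in G_q}p^{*T}x\Big\},$$

$$v_3(p,q)=\sup_{p^*,\ q^*\geqq0}\Big\{p^{*T}p-f^*(p^*)+\inf_x\,[p^{*T}x+q^{*T}(g(x)-q)]\Big\}.$$

Weak duality gives $v_i\le v$, and Proposition 1 of [9] gives $v_3\le\min\{v_1,v_2\}$. We call a dual *exact* if its value is $v$. We call $q$ *admissible* if some $x'$ satisfies $g_i(x')<q_i$ for all $i$.

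If the $g_i$ are convex, $q$ is admissible and $v$ is finite, all three duals are exact by Theorem 3 of [9]. Our question is whether, for admissible $q$ and without convexity of $g$,

$$(T)\qquad v_1(\cdot,q)=v_2(\cdot,q)=v(\cdot,q)\quad\Longrightarrow\quad v_3(\cdot,q)=v(\cdot,q).$$

A single constraint $g:\mathbb R^n\to\mathbb R$ is a *strong counterexample* for $f$ if $v_1=v_2=v$ for all $p$ and all admissible $q$, while $v_3<v$ for one such pair.

**Example 1:** Take $n=1$, $f(x)=e^x$ and $g(x)=1-e^x$. Then $v=v_1=v_2=e^p\max\{1-q,0\}$, but $v_3\equiv0$. So $g$ is a strong counterexample.

We shall see that for smooth norms exponential growth is the threshold for this phenomenon, and that it nevertheless occurs for polynomials in three variables.

The results of [9] were extended to nearly convex data in [2]. For convex data, duality under all *linear* perturbations of the objective has been characterized (cf. [1], [4]). Up to constants, such perturbations are translations when $f$ is a positive definite quadratic form, but in general they are not. To our knowledge, the objectives satisfying (T) have not been determined before.

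From now on $f$ is *coercive*, i.e. $f(x)\to+\infty$ as $|x|\to\infty$. Thus $f^*$ is finite near $0$. Here $|\cdot|$ is the Euclidean norm, and $B(y,R)$ denotes a closed Euclidean ball.

Let $M_q$ be the set of finitely supported probability measures $\mu$ with $\int g\,d\mu\leqq q$, and let $H_q$ be the set of their barycenters. The set $H_q$ is convex and contains $G_q$. The following description of the dual values by convexification is of a standard kind (cf. [5]).

**Proposition 1** *Let $q$ be admissible.*

*(i) The supremum defining $v_1$ is attained, and $v_1(p,q)\le\int f(x+p)\,d\mu(x)$ for all $\mu\in M_q$.*

*(ii) $v_2(p,q)=\inf_{x\in\operatorname{conv}G_q}f(x+p)$ and $v_3(p,q)=\inf_{x\in H_q}f(x+p)$.*

*(iii) $v_3(\cdot,q)=v_2(\cdot,q)$ if and only if $H_q\subseteq\operatorname{cl}\operatorname{conv}G_q$.*

*(iv) Let $g$ be continuous and $G_q$ convex with $0$ on its boundary. If some $\mu\in M_q$ has barycenter $0$ and $\int g_i\,d\mu<q_i$ for all $i$, then $v_3(p,q)<v(p,q)$ for some $p$.*

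**Proof:** (i) The Lagrange dual function is upper semicontinuous and finite at $q^*=0$. Evaluating the Lagrangian at $x'$ shows that it tends to $-\infty$ as $|q^*|\to\infty$. This gives attainment. The inequality follows by integrating the Lagrangian with respect to $\mu$.

(ii) Apply Lagrange duality under the Slater condition to the convex set $\operatorname{conv}\{(x,g(x)):x\in\mathbb R^n\}$, whose points $(x,s)$ are constrained by $s\leqq q$. This yields

$$\sup_{q^*\geqq0}\inf_x\,[p^{*T}x+q^{*T}(g(x)-q)]=\inf_{x\in H_q}p^{*T}x .$$

Since $f$ is finite, both formulas follow from Fenchel's duality theorem ([6], Theorem 31.1).

(iii) For a nonempty convex set $K$, the conjugate of the finite convex function $p\mapsto\inf_{x\in K}f(x+p)$ is $f^*(p^*)-\inf_{x\in K}p^{*T}x$. As $f^*$ is finite near $0$, this function and $\operatorname{cl}K$ determine each other.

(iv) Small translates of $\mu$ belong to $M_q$. Hence $H_q$ contains a neighbourhood of $0$, while the closed convex set $G_q$ does not. Now use (ii) and (iii). ■

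## 2 The relations between the duals under translations

Denote the defect in the Young inequality by

$$D_\xi(x)=f(x)+f^*(\xi)-\xi^Tx\ \ge 0 .$$

It is convex in $x$. If $\xi\in\partial f(y)$, then $D_\xi(y+z)=f(y+z)-f(y)-\xi^Tz$. For a unit vector $u$ and $R>0$ put

$$\rho_R(u)=\inf_{t>0,\ y\in\mathbb R^n}\ \frac1t\max_{x\in B(y,R)}D_{tu}(x).$$

We call $u$ *flat* if $\rho_R(u)=0$ for every $R$. In other words, translated and rescaled copies of $f$ approximate $u^Tx$ from above, up to additive constants, on arbitrarily large balls.

**Theorem 1** *(a) (T) holds for all $k$, all $g$ and all admissible $q$ if and only if every unit vector is flat.*

*(b) (T) holds for all $k$, all $g$ and all admissible $q$ with $G_q$ bounded if and only if the flat vectors are dense in the unit sphere.*

The two directions are based on the next two propositions. The first one needs less than the hypothesis of (T).

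**Proposition 2** *Let $q$ be admissible and $v_1(\cdot,q)\ge v_2(\cdot,q)$. Suppose that all unit vectors are flat, or that $G_q$ is bounded and the flat vectors are dense. Then $v_3(\cdot,q)=v_2(\cdot,q)$.*

**Proof:** Put $\beta(u)=\inf_{x\in G_q}u^Tx$. Let $\mu\in M_q$ have barycenter $b$ and support in $B(0,R)$. For a flat $u$ and $\varepsilon>0$, choose $t$ and $y$ with $D_{tu}\le\varepsilon t$ on $B(y,R)$. By Proposition 1(i),

$$tu^Ty-f^*(tu)+t\beta(u)\le v_2(y,q)\le v_1(y,q)\le\int f(x+y)\,d\mu(x)\le tu^T(y+b)-f^*(tu)+\varepsilon t .$$

Thus $u^Tb\ge\beta(u)$ for every flat $u$. If $G_q$ is bounded, then $\beta$ is continuous. So under either assumption the inequality holds for all unit vectors, which means $b\in\operatorname{cl}\operatorname{conv}G_q$. Proposition 1(iii) completes the proof. ■

**Proposition 3** *Let $|u|=1$, $r\ge0$ and $R,\delta>0$. Suppose that $\rho_R(u')>\delta$ for all unit vectors $u'$ with $|u'-u|\le r$. Then there are $n+1$ constraints of class $C^\infty$ for which $q=0$ is admissible and (T) fails. The set $G_0$ is a halfspace if $r=0$ and a ball if $r>0$.*

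**Proof:** Take a regular simplex centered at $0$ with vertices $z_0,\dots,z_n$, where $|z_i|=Z$. Choose it so large that it contains $B(0,R+1)$ and the balls $B_i=B(z_i,1)$ are disjoint.

If $x_i\in B_i$ for each $i$, a comparison of support functions gives $\operatorname{conv}\{x_0,\dots,x_n\}\supseteq B(0,R)$. Since $D_{tu'}$ is convex, for all $p$, all $t>0$ and all unit vectors $u'$ with $|u'-u|\le r$ there is therefore an index $i$ such that

$$D_{tu'}(x+p)\ge\delta t\qquad\forall x\in B_i. \tag{1}$$

If $r=0$, put $\kappa=0$. Otherwise take $\kappa>0$ so small that

$$\frac\kappa2Z^2<\frac\delta{n+1},\qquad \frac r\kappa>Z+1,\qquad\frac\kappa2\Big(\frac r\kappa-Z-1\Big)^2\ge\delta .$$

Choose $C^\infty$ functions $b_i$ supported in $B_i$ with $0\le b_i\le\delta=b_i(z_i)$, and define

$$\gamma(x)=\frac\kappa2|x|^2-u^Tx,\qquad g_i=\gamma-b_i\quad(i=0,\dots,n).$$

At every point some $b_i$ vanishes, so $G_0=\{\gamma\le0\}$. This set has the stated shape, $q=0$ is admissible, and $v_2(\cdot,0)=v(\cdot,0)$.

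We show that the Lagrange dual is exact. Fix $p$. Let $x_0$ solve the convex problem $\min\{f(x+p):\gamma(x)\le0\}$, and let $t\ge0$ be its multiplier. If $t=0$, then $q^*=0$ gives $v_1(p,0)=v(p,0)$.

If $t>0$, then $\gamma(x_0)=0$, the vector $u'=u-\kappa x_0$ has length one, and $tu'\in\partial f(x_0+p)$. Hence

$$f(x+p)+t\gamma(x)-v(p,0)=D_{tu'}(x+p)+\frac{t\kappa}2|x-x_0|^2 . \tag{2}$$

If $|u'-u|\le r$, the first term on the right is at least $tb_i(x)$ for the index $i$ from (1). Otherwise $\kappa>0$ and $|x_0|>r/\kappa$, so the second term is at least $tb_i(x)$ for every $i$. In both cases there is an $i$ with $f(x+p)+tg_i(x)\ge v(p,0)$ for all $x$. Thus $v_1(p,0)=v(p,0)$.

The uniform measure $\mu$ on $z_0,\dots,z_n$ has barycenter $0$, and

$$\int g_i\,d\mu=\frac\kappa2Z^2-\frac\delta{n+1}<0 .$$

By Proposition 1(iv), (T) fails. ■

**Proof of Theorem 1:** Proposition 2 gives both sufficiency assertions. Proposition 3 with $r=0$ gives necessity in (a).

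For necessity in (b), we first check that $\rho_R$ is upper semicontinuous. If $tu\in\operatorname{dom}f^*$ and $0<t'<t$, then $t'u$ is interior to $\operatorname{dom}f^*$. Convexity also gives $\limsup_{t'\uparrow t}f^*(t'u)\le f^*(tu)$. So the infimum defining $\rho_R(u)$ may be restricted to those $t$ for which $f^*$ is finite and continuous at $tu$. This proves upper semicontinuity.

The nonflat vectors are thus the union of the closed sets $\{\rho_m\ge1/m\}$, $m\in\mathbb N$. If the flat vectors are not dense, Baire's theorem shows that one of these sets has an interior point in the sphere. Proposition 3 then applies with $r>0$. ■

For such objectives and one constraint, the convexity assumed in Theorem 3 of [9] is also necessary.

**Corollary 1** *Let $f$ have a unique minimizer and let all unit vectors be flat. If $g:\mathbb R^n\to\mathbb R$ is continuous and $v_1=v_2=v$ for all $p$ and all admissible $q$, then $g$ is convex.*

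**Proof:** Let $y_0$ be the minimizer and let $q$ be admissible. Since $G_q$ is closed and $f$ is coercive,

$$\{p: v(p,q)=f(y_0)\}=y_0-G_q. \tag{3}$$

The function $v(\cdot,q)=v_2(\cdot,q)$ is convex, so $G_q$ is convex. Propositions 2 and 1(iii) give $H_q\subseteq G_q$ for every $q>\inf g$. This is Jensen's inequality for $g$. ■

## 3 The relations under perturbation of the right hand side

Strong counterexamples are governed by a second order condition.

**(C):** There are unit vectors $u,e$ and $\delta>0$ with the following property. Suppose that $y$ is not a minimizer of $f$, that $u'$ is a unit vector with $|u'-u|<\delta$, and that $\partial f(y)$ meets the ray $\mathbb R_+u'$. Then some $\xi$ in this intersection satisfies

$$D_\xi(y+z)\ge\delta|\xi||z|^2\qquad\text{whenever } |z|\le\delta\text{ and } |e^Tz|\ge(1-\delta)|z|. \tag{4}$$

So the curvature of $f$ near the direction $e$ has to be at least proportional to its slope. The idea that such a ratio can compensate for the nonconvexity of another function appears in the work of Debreu and Koopmans on quasiconvex sums (cf. [3]).

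**Theorem 2** *(a) If $f$ satisfies (C), then some coercive polynomial of degree four is a strong counterexample for $f$.*

*(b) If $f$ has a unique minimizer and a coercive strong counterexample of class $C^3$, then $f$ satisfies (C).*

**Proof:** Write $E(x,z)=g(x+z)-g(x)-\nabla g(x)^Tz$.

**(a)** After moving $u$ slightly and decreasing $\delta$, we may assume $u^Te\ne0$. For small $\eta>0$ let

$$g(x)=|x|^4+|x|^2-(1+\eta)(e^Tx)^2-u^Tx .$$

Expanding gives

$$E(x,z)=(2x^Tz+|z|^2)^2+2|x|^2|z|^2+|z|^2-(1+\eta)(e^Tz)^2\ \ge-\eta|z|^2 .$$

Consequently, $E(x,z)<0$ is possible only if

$$2|x|^2<\eta,\qquad 0<|z|\le3\sqrt\eta,\qquad(1+\eta)(e^Tz)^2>|z|^2. \tag{5}$$

For $2|x|^2<\eta$ we have $\nabla g(x)=-u+O(\sqrt\eta)$. We can therefore fix $\eta<\delta/2$ so small that the following statements hold.

- If $2|x|^2<\eta$, then $|\nabla g(x)|\ge1/2$, and $-\nabla g(x)/|\nabla g(x)|$ is at distance less than $\delta$ from $u$.
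- If (5) holds, then $z$ lies in the range of (4), and $|\nabla g(x)^Tz|\ge\frac12|u^Te||z|>\eta|z|^2$.

It follows that $\nabla g(x)^Tz\ge0$ always implies $g(x+z)\ge g(x)$. So every critical point of $g$ is a global minimizer, and on each segment $g$ attains its maximum at an endpoint. Hence all sets $G_q$ are convex, and $v_2=v$ for admissible $q$.

Let $q$ be admissible and let $x$ solve $(P_{p,q})$. If $y=x+p$ minimizes $f$, the multiplier $0$ shows $v_1(p,q)=v(p,q)$. Otherwise $g(x)=q$ and $\nabla g(x)\neq0$, and there is $\lambda>0$ with $\xi=-\lambda\nabla g(x)\in\partial f(y)$. If $2|x|^2<\eta$, we choose $\xi$ as in (C). Then

$$f(y+z)+\lambda(g(x+z)-q)-f(y)=D_\xi(y+z)+\lambda E(x,z).$$

Outside (5) both terms on the right are nonnegative. Under (5) their sum is at least $\lambda(\delta/2-\eta)|z|^2\ge0$. Thus $v_1(p,q)=v(p,q)$.

Since $g(0)=0$ and $\nabla g(0)\ne0$, the level $q=0$ is admissible and $0$ is a boundary point of $G_0$. For $0<s^2<\eta$, the mean of $g(se)$ and $g(-se)$ is $s^4-\eta s^2<0$. Proposition 1(iv) gives the required gap.

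**(b)** Let $g$ be the counterexample. By (3), the compact sets $G_q$ are convex for $q>\min g$.

*Step 1: an inequality for $f$.* Let $q>\min g$, let $x$ be a boundary point of $G_q$, and let $u'$ be an inner unit normal at $x$. Take any non-minimizer $y$ such that $\partial f(y)$ meets $\mathbb R_+u'$. Such points exist, as one sees by minimizing $f$ over $\{y:u'^Ty\ge c\}$ for large $c$.

The point $x$ solves $(P_{y-x,q})$. By exactness and Proposition 1(i), there is $\lambda\ge0$ with $f(y+z)+\lambda(g(x+z)-q)\ge f(y)$ for all $z$. Since $E(x,z)=o(|z|)$ and $f$ is convex, we get

$$\xi=-\lambda\nabla g(x)\in\partial f(y),\qquad D_\xi(y+z)\ge-\lambda E(x,z)\quad\forall z. \tag{6}$$

As $\xi\ne0$, we have $\nabla g(x)\neq0$, and $u'$ equals $N(x):=-\nabla g(x)/|\nabla g(x)|$.

No interior point $x$ of $G_q$ has $g(x)=q$. Otherwise take $x'$ with $g(x')<q$, and let $x''$ be the point where the ray from $x'$ through $x$ leaves $G_q$. Convexity of the level sets forces $g=q$ on $[x,x'']$. Then $\nabla g(x'')^T(x''-x')=0$. This is impossible, because $\nabla g(x'')$ is a nonzero outer normal and $x'$ is an interior point.

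So $N$ is a $C^2$ map from $\{g>\min g\}$ to the unit sphere.

*Step 2: at some regular point of $N$, the Hessian of $g$ is not positive semidefinite.* Assume the contrary. Sard's theorem [7] applies to $C^2$ maps from dimension $n$ to dimension $n-1$, so the regular values of $N$ are dense. Let $u$ be one of them. For $q>\min g$, the minimizers of $u^Tx$ over $G_q$ are the solutions of

$$\nabla g(x)+\tau u=0,\qquad g(x)=q,\qquad\tau>0. \tag{7}$$

At such a point $S=\nabla^2g(x)$ is positive semidefinite. If $\Pi$ is the orthogonal projection onto $u^\perp$, regularity means that $\Pi S$ has range $u^\perp$. Any $z\in u^\perp$ with $z^TSz=0$ satisfies $Sz=0$. It is then orthogonal to the range of $\Pi S$, so $z=0$.

Thus $S$ is positive definite on $u^\perp$, and the Jacobian of (7) with respect to $(x,\tau)$ is invertible. The minimizers are isolated and form a convex set, so there is only one. The solution $(x(q),\tau(q))$ is therefore of class $C^1$. Differentiating (7) gives

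$$u^T\dot x=-1/\tau,\qquad\dot\tau=\tau\,\dot x^TS\dot x\ge0 .$$

Hence $q\mapsto\min_{x\in G_q}u^Tx$ is convex. By density this holds for all $u$. It follows that $\{(x,q):q>\min g,\ x\in G_q\}$ is convex, and so is its closure $\operatorname{epi}g$. Theorem 3 of [9] now gives $v_3=v$ for all admissible $q$, a contradiction.

*Step 3.* Let $x_0$ be the point found in Step 2, and let $e$ be a unit vector with $e^T\nabla^2g(x_0)e<0$. There is $c>0$ such that $E(x,z)\le-c|z|^2$ for all $x$ near $x_0$ and all small $z$ with direction near $\pm e$. Since $x_0$ is a regular point, the vectors $N(x)$ for these $x$ cover a neighbourhood of $u=N(x_0)$. Now (6), with $\lambda=|\xi|/|\nabla g(x)|$, yields (C). ■

The next example shows that Theorems 1 and 2 answer different questions.

**Example 2:** Let $n=1$ and let $f$ interpolate $2^{|x|}$ linearly between the integers. Of two adjacent pieces, at least one has a slope differing from $tu$ by $t/3$ or more. Hence $\rho_2(\pm1)\ge1/3$, and (T) fails for some constraints. However, $f$ is affine near each noninteger, so it violates (C).

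## 4 The cases of norms and polynomials

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual unit ball $B^*$. The norm is *smooth* if it is differentiable outside $0$. Equivalently, every boundary point of $B^*$ is extreme.

**Theorem 3** *Let $f(x)=\varphi(\|x\|)$, where $\varphi:[0,\infty)\to\mathbb R$ is convex and strictly increasing.*

*(a) Assume $\liminf_{s\to\infty}s^{-1}\log\varphi(s)=0$. Then (T) holds for all $g$ and all admissible $q$ if and only if the norm is smooth. It holds for all such data with $G_q$ bounded if and only if the extreme points of $B^*$ are dense in its boundary.*

*(b) If the norm is not smooth, some polynomial of degree four is a strong counterexample. If the extreme points of $B^*$ are not dense in its boundary, this polynomial can be taken coercive.*

*(c) If $\varphi(s)=e^{\varepsilon s}$ with $\varepsilon>0$, then for every norm some coercive polynomial of degree four is a strong counterexample.*

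The density condition in (a) also occurs in Tsar'kov's theorem on the convexity of bounded Chebyshev sets (cf. [8]).

**Proof:** Put $\varphi^*(t)=\sup_{s\ge0}[ts-\varphi(s)]$. For a boundary point $\zeta$ of $B^*$ and $t>0$ we have

$$D_{t\zeta}(x)=\big[\varphi(\|x\|)+\varphi^*(t)-t\|x\|\big]+t\,h(x),\qquad h(x)=\|x\|-\zeta^Tx, \tag{8}$$

and both summands are nonnegative. If $\zeta\pm w\in B^*$, this gives

$$D_{t\zeta}(x)\ge t|w^Tx|. \tag{9}$$

**(a)** By Theorem 1 it suffices to show that $\zeta/|\zeta|$ is flat exactly when $\zeta$ is extreme. If $\zeta$ is not extreme, (9) excludes flatness.

Let $\zeta$ be extreme, $R>0$ and $0<\varepsilon<1$. Choose $z_0,\dots,z_n$ whose convex hull contains $B(0,R)$. By the minimax theorem and extremality,

$$\inf_y\sum_ih(y+z_i)=\max\Big\{\sum_i(\zeta_i-\zeta)^Tz_i:\ \zeta_i\in B^*,\ \sum_i(\zeta_i-\zeta)=0\Big\}=0 .$$

So $h\le\varepsilon$ on some ball $B(y,R)$. Take $y_0$ with $\zeta^Ty_0=\|y_0\|=1$. Since $h$ is sublinear and $h(y_0)=0$, the bound persists when a positive multiple of $y_0$ is added to $y$. Thus $s=\zeta^Ty$ may be any sufficiently large number.

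Let $L=R|\zeta|+1$ and $t=\varphi'(s)$, where $\varphi'$ is the right derivative. On $B(y,R)$ we have $\big|\|x\|-s\big|\le L$, so (8) gives

$$D_{t\zeta}(x)\le L\,[\varphi'(s+L)-\varphi'(s-L)]+\varepsilon t .$$

The quotient $\varphi'(s+L)/\varphi'(s-L)$ has lower limit $1$, because otherwise $\varphi$ would grow at least exponentially. For a suitable $s$ we obtain $D_{t\zeta}\le2\varepsilon t$ on $B(y,R)$. This proves flatness.

**(b)** Suppose first that the extreme points are not dense. The nonextreme boundary points are covered by the countably many closed sets

$$F_{j,m}=\{\zeta\in\operatorname{bd}B^*:\ \zeta\pm w\in B^*\text{ for some }w\text{ with }w_j\ge1/m\}.$$

By Baire's theorem, some $F_{j,m}$ has an interior point $\zeta_0$ relative to $\operatorname{bd}B^*$. Let $u=\zeta_0/|\zeta_0|$ and let $e$ be the $j$-th coordinate vector.

If $\zeta\in F_{j,m}$ and $t\zeta\in\partial f(y)$ with $t>0$, then (9) gives first $w^Ty=0$ and then $D_{t\zeta}(y+z)\ge t|w^Tz|$. The vectors $w$ are bounded, so $|w^Tz|\ge|z|/(2m)$ when the direction of $z$ is close enough to $\pm e$. Thus (C) holds, and Theorem 2(a) applies.

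Now suppose only that the norm is not smooth. A segment in $\operatorname{bd}B^*$ spans a two-dimensional subspace $W$. Let $\pi$ be the orthogonal projection onto $W$. The function $\bar f(\bar x)=\min\{f(x):\pi x=\bar x\}$ is $\varphi$ composed with a norm on $W$ whose dual ball is $B^*\cap W$. The extreme points of this planar ball are not dense in its boundary. So $\bar f$ has a strong counterexample $\bar g$ of degree four.

The four values for $(f,\bar g\circ\pi)$ at $(p,q)$ equal those for $(\bar f,\bar g)$ at $(\pi p,q)$. For $v$ and $v_1$ this follows from the definitions, and for $v_2$ and $v_3$ from Proposition 1(ii). Hence $\bar g\circ\pi$ is a strong counterexample for $f$.

**(c)** A subgradient at $y\ne0$ has the form $\xi=\varepsilon f(y)\zeta$, where $\zeta\in\operatorname{bd}B^*$ and $\zeta^Ty=\|y\|$. With $s=\varepsilon\zeta^Tz$ we get

$$D_\xi(y+z)\ge f(y)(e^s-1-s)\ge f(y)s^2/3\qquad\text{for }|s|\le1 .$$

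Thus (C) holds with any $u$ and $e=u$. ■

Polynomials are smooth and grow subexponentially, so Theorem 3 might suggest that they always satisfy (T). This depends on the dimension.

**Theorem 4** *(a) Let $f$ be a coercive convex polynomial with $n\le2$ or $\deg f\le6$. Then (T) holds for all $g$ and all admissible $q$.*

*(b) For $n\ge3$ the polynomial*

$$f(x)=7\,(x_1^{24}+x_2^6+x_3^8)^3+x_1^2x_2^{10}x_3^{10}+\sum_{i=4}^nx_i^2$$

*is convex and coercive, and some coercive polynomial of degree four is a strong counterexample for it.*

**Proof:** All norms on the univariate polynomials of degree at most $d$ are equivalent. Hence such a polynomial $P$ satisfies, on each compact interval $I$,

$$|I|^j\max_I|P^{(j)}|\le C\max_I|P|\le\frac{C'}{|I|}\int_I|P|, \tag{10}$$

with constants depending only on $d$. Below, $c$ and $C$ are positive constants that may depend on $f$ and change from line to line.

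**(a)** We shall prove that

$$|\nabla^2f(x)|=o(|\nabla f(x)|)\qquad(|x|\to\infty). \tag{11}$$

Since the Hessian is positive semidefinite, it is enough to estimate its diagonal entries. We may assume $f(0)=\min f=0$. Let $d=\deg f$, and let $l$ be the least degree of the polynomials $f(se)=\sum_ja_j(e)s^j$ with $|e|=1$. Then $l$ is even and $l\ge2$.

The function $f(se)$ is nonnegative and nondecreasing for $s\ge0$. So (10) gives $|a_j(e)|s^j\le Cf(se)$. Also, $\sum_{j\ge l}|a_j(e)|$ is bounded away from zero on the sphere. Consequently $f(2x)\le Cf(x)$, and $f(x)\ge c|x|^l$ for $|x|\ge1$. By convexity, for large $|x|$,

$$|\nabla f(x)|\ge f(x)/|x|\ge cf(x)^{1-1/l}\ge c|x|^{l-1}. \tag{12}$$

Suppose $f(se)$ has degree $m$. For large $|x|$ and $|s|\le f(x)^{1/m}$ we have

$$0\le f(x+se)\le\tfrac12f(2x)+\tfrac12f(2se)\le Cf(x).$$

By (10), $\partial_e^2f(x)\le Cf(x)^{1-2/m}$. By (12), this is $o(|\nabla f(x)|)$ if $m<2l$. In particular (11) holds if $d<2l$, which includes the case $n=1$.

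For $n\ge2$, choose coordinates $x=(x',s)$ in which the last axis has degree $l$. The bound

$$0\le f(x',s)\le\tfrac12f(2x',0)+\tfrac12f(0,2s)$$

shows that $f$ has degree $l$ in $s$. It also shows that the coefficient of $s^l$ is a bounded polynomial in $x'$, hence constant. The Hessian with respect to $x'$ is positive semidefinite and $l-1$ is odd, so the coefficient of $s^{l-1}$ is affine in $x'$.

Let $d\le6$. If $l\ge4$, then $d<2l$ and we are done. If $l=2$, completing the square gives $f=c(s+a(x'))^2+h(x')$ with $a$ affine. Here $h=\min_sf$ is a coercive convex polynomial of degree at most six. So (11) follows by induction on $n$.

Let $n=2$. The entry $\partial_2^2f$ is covered by the case $m=l$. For $|x_1|\le R$ we have

$$\partial_1^2f(x)\le C_R(1+|x_2|)^{l-2}=o(|\nabla f(x)|).$$

For $|x_1|\ge R$, apply (10) to the nonnegative polynomial $\partial_1^2f(\cdot,x_2)$ between $0$ and $x_1$. Since $\partial_1f(0,x_2)$ has degree at most $l-1$, (12) yields

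$$\partial_1^2f(x)\le\frac C{|x_1|}\,|\partial_1f(x_1,x_2)-\partial_1f(0,x_2)|\le\frac CR|\nabla f(x)|$$

for large $|x|$, with $C$ independent of $R$. As $R$ is arbitrary, (11) follows.

It remains to deduce flatness. Fix a unit vector $u$ and $R>0$. Since $f$ grows superlinearly, there are points $y_t$ with $\nabla f(y_t)=tu$, and $|y_t|\to\infty$ as $t\to\infty$. Let $S_t$ be the maximum of the operator norm $|\nabla^2f|$ on $B(y_t,R)$. By (11), $S_t\le o(1)(t+RS_t)$, so $S_t=o(t)$. On this ball $D_{tu}\le R^2S_t/2$. Hence $u$ is flat, and Theorem 1 applies.

**(b)** Coercivity is clear. Put

$$A=x_1^{24}+x_2^6+x_3^8,\qquad M=x_1^2x_2^{10}x_3^{10},\qquad Q=504A^2x_1^{22}+2x_2^{10}x_3^{10},$$

so that $\partial_1f=x_1Q$. In $M=(x_1^{24})^{1/12}(x_2^6)^{5/3}(x_3^8)^{5/4}$ the exponents add up to $3$. Therefore

$$M\le A^2x_2^6,\qquad M\le A^2x_3^8. \tag{13}$$

Assume $x_1x_2x_3\ne0$. Write $z_i=x_ih_i$ for $i\le3$, and $\sigma=10(h_2+h_3)$. Then

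$$\begin{aligned}z^T(\nabla^2M)z&=M\,[(2h_1+\sigma)^2-2h_1^2-10h_2^2-10h_3^2]\\&=M\,[h_1^2+(h_1+2\sigma)^2-3\sigma^2-10h_2^2-10h_3^2]\\&\ge M\,[h_1^2-610(h_2^2+h_3^2)].\end{aligned}$$

By (13) we also have

$$\begin{aligned}z^T\nabla^2(7A^3)z&\ge21A^2\,(552x_1^{24}h_1^2+30x_2^6h_2^2+56x_3^8h_3^2)\\&\ge504A^2x_1^{24}h_1^2+630M(h_2^2+h_3^2).\end{aligned}$$

Adding these gives $z^T\nabla^2f(x)z\ge\frac12Q(x)z_1^2$. By continuity this holds for all $x$, so $f$ is convex. Taylor's formula and (10), applied to the nonnegative polynomial $Q$ along a line, now give

$$D_{\nabla f(x)}(x+z)\ge\frac{z_1^2}2\int_0^1(1-s)\,Q(x+sz)\,ds\ge c\,Q(x)z_1^2. \tag{14}$$

Let the direction of $\nabla f(x)$ be close to $u=(1,1,1,0,\dots,0)^T/\sqrt3$. Then $\partial_1f$, $\partial_2f$ and $\partial_3f$ are positive and comparable to $|\nabla f(x)|$. Each has the sign of its variable, so $x_1,x_2,x_3>0$.

We claim that $x_1$ is bounded. By (13), $\partial_2f$ is comparable to $A^2x_2^5$ and $\partial_3f$ to $A^2x_3^7$. Also $\partial_1f\ge504A^2x_1^{23}$. Hence

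$$cx_2^5\le x_3^7\le Cx_2^5,\qquad x_1^{23}\le Cx_2^5 .$$

This proves the claim if $x_2\le1$. If $x_2\ge1$, it gives $A\le Cx_2^6$, because $120/23<6$ and $40/7<6$. Consequently

$$c\,x_1x_2^{120/7}\le2x_1x_2^{10}x_3^{10}\le\partial_1f\le C\,\partial_2f\le Cx_2^{17}.$$

So $x_1\le Cx_2^{-1/7}\le C$, and the claim is proved.

It follows that $Q(x)=\partial_1f(x)/x_1\ge c|\nabla f(x)|$. Together with (14), this is condition (C) with $e=(1,0,\dots,0)^T$. Theorem 2(a) supplies the counterexample. ■

Thus three is the least dimension in which (T) can fail for a coercive convex polynomial. The least degree lies between $8$ and $72$, and we have not determined it. We also do not know a counterpart of Theorem 2(b) for several constraints or for nonsmooth ones.
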